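# Nonlinear Policies Can Robustly Trap Policy Iteration in Every Fully Actuated Continuous-time LQR Problem with at Least Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) solves the continuous-time Linear Quadratic Regulator (LQR) problem from every stabilizing gain, and the same is often asserted for stabilizing nonlinear policies. We show that this assertion fails robustly. Consider any detectable LQR problem with $n\ge3$ states and an input matrix of rank $n$. For every $M>0$, we construct a nonempty $C^1$-open set within the smooth globally stabilizing policies from which exact PI remains suboptimal by at least $M$ forever, at every state outside an arbitrarily small ellipsoid. This set contains polynomial policies. The trap also holds for every method that passes through such stabilizing policies, lowers the value in small steps, and never exceeds the value of the trapping policy by more than a fixed tolerance. For generic problems with at least four states and four inputs, we obtain polynomial initial policies from which PI fails. The proof uses a maze whose walls are held in place by the winding of closed-loop trajectories around a sphere of codimension two.

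## I. Introduction

Continuous-time Reinforcement Learning (RL) is largely built on one principle: start with a stabilizing policy and improve it repeatedly, without losing stability or raising the cost at any state. Policy iteration (PI) is the standard way to do so, and the Linear Quadratic Regulator (LQR) is its standard test case.

For linear policies, the principle works. PI then becomes Kleinman's algorithm and converges from every stabilizing gain [2], as do the gradient flows of the LQR cost [3]. Gießler, Malan and Hohmann [1] parametrize the Bellman error by the gain and propose its gradient flow as a continuous counterpart of PI, in order to connect LQR theory with RL. Since RL works with nonlinear policies, this raises a basic question. Can every stabilizing policy of an LQR problem be improved, through stabilizing policies, to the optimal one? We show that the answer is no.

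*Literature review:* PI for nonlinear feedback goes back at least to [4], [5] and underlies integral RL [6]. Its convergence is stated without further conditions in [1, Sec. I-A], and [7, Thm. 4.4] asserts uniform convergence on compact sets from every admissible policy. Monotonicity alone yields only a semicontinuous limit [8]. Kundu and Kunisch [9] point out this gap. They prove convergence when the limit is $C^1$ and the gradients of the iterates are equicontinuous, and they describe checking these hypotheses as an open issue. The regularity of the individual steps is studied in [10]. Convergence results are also available after semi-discretization or in the presence of viscosity [11], [12].

The closest negative results known to us concern discrete time. Bertsekas [13] gives an undiscounted problem in which PI can stop at a suboptimal policy. Chen and Agazzi [14] find a suboptimal local minimum of an LQR cost within a particular two-parameter family of nonlinear policies. The trap constructed here involves neither a spurious fixed point nor a restricted parametrization.

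We use two classical ideas. Sublevel sets of Lyapunov functions are contractible [15], and staggered obstacles can make a thin shell arbitrarily long to cross. The latter is the labyrinth construction of minimal surface theory and complex analysis [16], [17].

*Contributions:* For detectable LQR problems with $\operatorname{rank}B=n\ge3$, we prove the first two results below. The third allows fewer inputs than states.

1. There is a stabilizing policy, equal to the optimal feedback outside an arbitrarily small ellipsoid, that cannot be deformed to the optimum through stabilizing policies without raising the cost somewhere by a definite amount (Theorem 1).
2. Exact PI, damped PI and every other sequence of smooth policy improvement steps stay arbitrarily far from the optimal value. This holds on an open set of initial policies that contains polynomials (Theorem 2).
3. Exact PI fails from some polynomial policy for generic problems with $Q\succ0$ and at least four states and four inputs (Corollary 1).

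The unconditional convergence statements cited above therefore need additional hypotheses. Results on linear gains, including the gradient flow of [1], are not affected.

*Paper Organization:* Notation and preliminaries close this section. Section II defines improvement steps and certificates and derives their properties. Section III constructs the trap and proves the main theorems. Section IV treats underactuated plants and an example, and Section V concludes.

*Notation:* The Euclidean norm is $|x|$, and $\|v\|_R^2=v^\top Rv$. The open ball of radius $a$ around the origin is $\mathbb B_a$. Smooth means $C^\infty$. An orbit of a vector field is a forward solution curve, regardless of its speed. The push-forward of a vector field $w$ by a diffeomorphism $\Phi$ is $\Phi_*w$. Its orbits are the images under $\Phi$ of the orbits of $w$.

### A. Preliminaries

*1) Linear Quadratic Regulator:* We consider
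$$\dot x=Ax+Bu,\qquad r(x,u)=x^\top Qx+u^\top Ru,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. Throughout, $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. Let $P^*$ be the stabilizing solution of the algebraic Riccati equation, and set
$$V^*(x)=x^\top P^*x,\qquad K^*=R^{-1}B^\top P^*,\qquad A_*=A-BK^*.$$
With $v=u+K^*x$, every trajectory satisfies
$$\dot x=A_*x+Bv,\qquad r(x,u)+\tfrac{d}{dt}V^*(x)=\|v\|_R^2. \tag{1}$$

*2) Reinforcement Learning:* A policy $\mu:\mathbb R^n\to\mathbb R^m$ is *admissible* if it is smooth, $\mu(0)=0$, the closed loop is globally asymptotically stable, and $A+B\,D\mu(0)$ is Hurwitz. Its value is $V^\mu(x_0)=\int_0^\infty r(x,\mu(x))\,dt\ge V^*(x_0)$. This function is smooth, because the flow and its derivatives with respect to $x_0$ decay exponentially, locally uniformly in $x_0$.

Let $H(x,u,p)=r(x,u)+p^\top(Ax+Bu)$. Then $H(x,\mu(x),\nabla V^\mu(x))=0$, and the minimizer over $u$ is $\mu^+=-\frac12R^{-1}B^\top\nabla V^\mu$.

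**Algorithm 1 (Policy iteration).** Choose an admissible $\mu_0$ and set $\mu_{i+1}=\mu_i^+$.

Completing the square gives
$$H(x,u,\nabla V^\mu)=\|u-\mu^+(x)\|_R^2-e_\mu(x),\qquad e_\mu:=\|\mu-\mu^+\|_R^2. \tag{2}$$
We call $e_\mu$ the pointwise Bellman error. For $\mu=-Kx$, its sum over the standard basis vectors is the Bellman error $e_K$ of [1].

## II. Problem Formulation and Analytic Properties

In this section, we describe the learning methods under study and translate cost into length. The following assumption is in force in Sections II and III.

**Assumption 1.** $\operatorname{rank}B=n\ge3$.

**Definition 1 (Improvement step).** A smooth policy $\nu$ *improves* an admissible policy $\mu$ if $H(x,\nu(x),\nabla V^\mu(x))\le0$ for all $x$.

By (2), this means $\|\nu-\mu^+\|_R^2\le e_\mu$. Examples are the PI step, the damped steps $\mu+\lambda(\mu^+-\mu)$ with $0\le\lambda\le2$, and smooth inexact PI steps whose squared error is at most the Bellman error.

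**Definition 2 (Certificate).** A *certificate* is a continuous function $V\ge V^*$ with $V(0)=0$ for which there is a locally Lipschitz feedback $\mu$ such that
$$t\mapsto V(x(t))+\int_0^tr(x,\mu(x))\,dt'$$
is nonincreasing along every closed-loop solution.

The value of an admissible policy is a certificate.

### A. Analytic Properties of Certificates

Let $S_1\succ0$ solve $A_*^\top S_1+S_1A_*=-I_n$. Put $S=\sigma S_1$, with $\sigma>0$ so small that the quadratic form
$$\ell(x,v):=\|v\|_R^2-2x^\top S(A_*x+Bv)=\|v\|_R^2+\sigma|x|^2-2\sigma x^\top S_1Bv$$
is positive definite. The *shift* of a certificate $V$ is
$$U(x)=V(x)-V^*(x)+x^\top Sx\ \ge\ x^\top Sx.$$

**Lemma 1.** *Let $V$ be a certificate with feedback $\mu$ and shift $U$. Along closed-loop solutions, $V-V^*$ and $U+\int_0^t\ell\,dt'$ are nonincreasing. All solutions exist for $t\ge0$ and converge to the origin.*

*Proof.* The first statement follows from (1). Since $U\ge x^\top Sx$, solutions are bounded and exist for all $t\ge0$. Since $\ell$ is positive definite, $\int_0^\infty|x|^2dt<\infty$, so $x(t_k)\to0$ for some $t_k\to\infty$. By monotonicity, $U(x(t))\to0$, and hence $x(t)\to0$. ∎

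**Lemma 2.** *If $\nu$ improves an admissible policy $\mu$, then $\nu$ is admissible and $V^\nu\le V^\mu$. Every convex combination of $V^\mu$ and $V^\nu$ is a certificate.*

*Proof.* By Definition 1, $V^\mu$ is a certificate with feedback $\nu$. Also $\nu(0)=0$, because $\nabla V^\mu(0)=0$. The shift of $V^\mu$ is a proper Lyapunov function for $\nu$ with derivative at most $-\ell$. Near the origin, it lies between two positive definite quadratic forms. The closed loop is therefore globally asymptotically and locally exponentially stable, so $\nu$ is admissible.

Letting $t\to\infty$ in Definition 2 gives $V^\nu\le V^\mu$. Finally, $V^\mu$ and $V^\nu$ are certificates with the same feedback $\nu$, and hence so are their convex combinations. ∎

Next, we eliminate time by the Jacobi–Maupertuis construction. Let $G=(BR^{-1}B^\top)^{-1}$ and
$$F(x,w)=2\|A_*x\|_G\|w\|_G-2w^\top GA_*x-2x^\top Sw.$$

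**Lemma 3.** *Every trajectory satisfies $\ell(x,v)\ge F(x,\dot x)$. If $\|w\|_G=\|A_*x\|_G$, then the input $v=R^{-1}B^\top G(w-A_*x)$ gives $\dot x=w$ and equality. The ratio $F(x,w)/(|x||w|)$ is bounded above and below by positive constants.*

*Proof.* The stated input has the least $R$-norm among those with $\dot x=w$. Therefore
$$\ell\ge\|w-A_*x\|_G^2-2x^\top Sw=F(x,w)+\big(\|w\|_G-\|A_*x\|_G\big)^2,$$
with equality for that input. For $x,w\ne0$, we may rescale $w$ so that $F=\ell>0$. The last claim follows because $F$ is continuous and positively homogeneous of degree one in each argument. ∎

A *path* is a piecewise $C^1$ curve, and a *route* is a path that ends at the origin. The *length* of a curve $\gamma$ always means $\int F(\gamma,\dot\gamma)\,dt$. It depends on the direction of travel, but not on the speed. The orbit of $A_*x$ from $x_0$ has length $x_0^\top Sx_0$. No route from $x_0$ is shorter, since $F(x,w)\ge-2x^\top Sw$.

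We now fix $\alpha>0$, which may be arbitrarily small, and the ellipsoid
$$\mathcal E=\{x:x^\top S_1x\le\alpha\}.$$
After a linear change of coordinates, $\mathcal E=\overline{\mathbb B}_4$ and $S$ is a multiple of the identity. The flow of $A_*x$ then strictly decreases $|x|$. Multiplying $Q$, $R$ and $S$ by a common constant only rescales all values. We may thus assume that $S=sI_n$ and, for some $c\in(0,1]$,
$$F(x,w)\le|w|\ \text{ for }|x|\le4,\qquad F(x,w)\ge c|w|\ \text{ for }|x|\ge\tfrac14. \tag{3}$$
We put $\rho=c/400$.

### B. A Topological Property of Certificates

Write $x=(x',x_n)$ with $x'\in\mathbb R^{n-1}$, and define
$$\zeta(x)=1-|x'|+\mathrm ix_n\in\mathbb C,\qquad \mathcal C=\{x:\zeta(x)=0\}.$$
The set $\mathcal C$ is a sphere of dimension $n-2$, and $|\zeta|$ is the Euclidean distance to it. For $n=3$, it is a circle, and the level sets $\{|\zeta|=a\}$ with $0<a<1$ are tori.

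An *argument* on a set disjoint from $\mathcal C$ is a continuous real function $\theta$ with $\zeta=|\zeta|e^{\mathrm i\theta}$. The *angle* of a route that avoids $\mathcal C$ is the initial value of the continuous determination of $\arg\zeta$ along it that ends at $0$.

**Lemma 4.** *Let $U$ be the shift of a certificate and $h=\min_{\mathcal C}U$. Then there is an argument on $\{U<h\}$.*

*Proof.* The set $\{U<h\}$ is forward invariant and disjoint from $\mathcal C$. A sufficiently low sublevel set of $U$ is an open, forward invariant neighborhood of the origin inside $\mathbb B_1$, where $\operatorname{Re}\zeta>0$. By Lemma 1, the solution from any $x\in\{U<h\}$ lies in this neighborhood at some time $T$. Define $\theta(x)$ by continuing the principal value of $\arg\zeta$ backward along the solution from time $T$. The result does not depend on $T$. It is continuous in $x$ by continuous dependence on initial conditions. ∎

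## III. A Trap for Policy Improvement

In this section, we build the trap. We surround $\mathcal C$ with small plates so that every route from $\mathcal C$ that avoids them is long. Each plate is then doubled. The initial policy leads the two copies to the origin at moderate cost, but with different angles.

As long as $\mathcal C$ is more expensive than these trajectories, Lemma 4 forbids a cheap trajectory from crossing both copies of a plate. The plates in turn keep $\mathcal C$ expensive. The main task is to make every plate cheaper than $\mathcal C$ for two different angles.

**Definition 3 (Plate).** Let $\kappa$ be a smooth embedding of $\{(y,z)\in\mathbb R^{n-1}\times\mathbb R:|y|<3,\ |z|<1\}$ into $\mathbb B_3$ with $\|D\kappa\|_2\le\rho$. Its image $\mathcal Z$ is a *cell*, the set $\mathcal P=\kappa(\{|y|\le1,\ z=0\})$ is a *plate*, and $\mathcal Z\setminus\mathcal P$ is its *punctured cell*.

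By (3), two points of a plate can be joined within it with length at most $2\rho$. Two points of a punctured cell can be joined within it with length at most $13\rho$: move radially to the cylinder $|y|=2$, along it, and radially again.

**Lemma 5 (Labyrinth).** *Let $\Sigma$ be the shell $\{2<|x|<3\}$ or a shell $\{a<|\zeta|<b\}$ with $0<a<b\le\frac34$. For every $L>0$, there are finitely many plates with disjoint cells in $\Sigma$ such that every path that joins the two boundary components of $\Sigma$ and avoids the plates has length at least $L$.*

*Proof.* Identify $\overline\Sigma$ with $Y\times[0,1]$ by a diffeomorphism, where $Y$ is a compact manifold. Choose charts $\phi_1,\dots,\phi_p$ of $Y$, defined on $\{|y|<3\}$, such that the sets $Y_k=\phi_k(\{|y|<1\})$ cover $Y$. Their derivatives can be made as small as we wish. Let $\lambda$ be a Lebesgue number of this cover.

Choose heights $0<t_1<\dots<t_{pN}<1$, and put $\kappa_i(y,z)=(\phi_k(y),t_i+\delta z)$ with $k\equiv i \pmod p$. For small $\delta$, these maps define plates with disjoint cells.

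A crossing path contains $N$ nonoverlapping subpaths in $\Sigma$, each passing through all heights of one block of $p$ consecutive heights. If the projection of such a subpath to $Y$ had diameter less than $\lambda$, it would lie in some $Y_k$, and the subpath would meet a plate. By (3), each subpath therefore has a length bounded below by a positive constant independent of $N$. Take $N$ large. ∎

We call $L$ the *resistance* of the labyrinth.

**Proposition 1 (Maze).** *For every $L\ge12$, there are $D\ge L$ and finitely many plates $\mathcal P_j$, with disjoint cells $\mathcal Z_j\subset\mathbb B_3\setminus(\overline{\mathbb B}_{1/4}\cup\mathcal C)$, whose union $\mathcal O$ has the following properties.*

- *(a) Every route from $\{|x|=3\}$ that avoids $\mathcal O$ has length at least $L$.*
- *(b) Every route from $\mathcal C$ that avoids $\mathcal O$ has length at least $D+50\rho$.*
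- *(c) Every point of every punctured cell has two routes in $\mathbb B_4\setminus(\mathcal C\cup\mathcal O)$ with different angles and lengths at most $D+20\rho$.*

*Proof.* *Step 1: The outer labyrinth and a balanced point.* Let $\mathcal O_1$ be a labyrinth of resistance $L$ in $\{2<|x|<3\}$. This gives (a). Let $X=\{|\zeta|>\frac12\}\setminus\mathcal O_1$, and let $d(x)$ be the infimum of the lengths of routes from $x$ in $X$.

With $a=\frac12+\rho$, the circle $p(\theta)=(1-a\cos\theta,0,\dots,0,a\sin\theta)$ satisfies $\zeta(p(\theta))=ae^{\mathrm i\theta}$. Let $g(\theta)$ be the infimum of the lengths of routes from $p(\theta)$ in $X$ with angle in $\theta+4\pi\mathbb Z$. The function $g$ is $4\pi$-periodic. It is Lipschitz, since routes can be extended along the circle. Following the circle to $p(0)$ and then a straight line gives $g\le2\pi a+\frac12<4$.

The difference $g(\theta)-g(\theta+2\pi)$ changes sign under $\theta\mapsto\theta+2\pi$, so it vanishes at some $\theta_0$. At $q=p(\theta_0)$, both values equal $d(q)$. Hence $q$ has two routes $\beta_1,\beta_2$ in $X$ with different angles and lengths less than $d(q)+\rho<5$. By (a), both lie in $\mathbb B_3$.

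*Step 2: A middle labyrinth with one gate.* Choose $b>\frac12$ such that $|\zeta|>b$ on $\beta_1$ and $\beta_2$. Place a labyrinth of resistance $12$ in $\{\frac12<|\zeta|<b\}$. Let $J$ be the segment, of Euclidean length $\rho$, from $q$ to the nearest point of $\mathcal T=\{|\zeta|=\frac12\}$. Remove the plates that meet $J$, and call them *gate plates*. The remaining plates form $\mathcal O_2$. We record two facts.

- (G1) Each point of a gate plate can be joined to $q$, in either direction, within $X\setminus\mathcal O_2$ with length at most $3\rho$. To do so, move within the plate and along $J$.
- (G2) Each point of $\mathcal T$ can be joined to $q$ within $\mathcal T\cup J$ with length at most $\frac32\pi+\frac12\pi+\rho<7$.

*Step 3: The number $D$.* The set $\mathbb B_4\cap\{|\zeta|>\frac12\}$ is connected. It remains connected when $\mathcal O_1\cup\mathcal O_2$ is removed, since each plate can be bypassed in its own cell. Thus the points of the punctured cells of $\mathcal O_1\cup\mathcal O_2$ can be joined to $q$ in the remaining set with uniformly bounded length. Continue these paths by $\beta_1$ and by $\beta_2$, and let $D\ge L$ bound all resulting lengths. This gives (c) for these plates, because all further plates will lie in $\{|\zeta|<\frac14\}$.

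*Step 4: The inner labyrinth.* Place a labyrinth $\widehat{\mathcal O}_3$ of resistance $D$ in $\{\frac18<|\zeta|<\frac14\}$. Keep one of its plates if and only if some point of its punctured cell has a route of length at most $D$ that avoids $\mathcal C\cup\mathcal O_1\cup\mathcal O_2\cup\widehat{\mathcal O}_3$. The kept plates form $\mathcal O_3$, and $\mathcal O=\mathcal O_1\cup\mathcal O_2\cup\mathcal O_3$.

To prove (b), take a route from $\mathcal C$ that avoids $\mathcal O$. We may assume that it does not return to $\mathcal C$. It needs length at least $c/8=50\rho$ to first reach $\{|\zeta|=\frac18\}$. If it meets no discarded plate of $\widehat{\mathcal O}_3$, it then needs length at least $D$ to cross the inner shell. Otherwise, just after its last contact with a discarded plate, it lies in the punctured cell of that plate. The rest of the route avoids $\mathcal C\cup\mathcal O_1\cup\mathcal O_2\cup\widehat{\mathcal O}_3$, so it has length greater than $D$.

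It remains to prove (c) for a plate of $\mathcal O_3$. Take a route of length at most $D$ as in the selection rule, and let $\gamma$ be its part after the first visit to $\mathcal T$. There are two cases.

- If $\gamma$ has length at least $12$, replace it by the path from (G2), followed by $\beta_1$ or $\beta_2$. This does not increase the length.
- If $\gamma$ has length less than $12$, it lies in $\mathbb B_3$ by (a). After its last visit to $\mathcal T$, it lies in $X$ and crosses the middle shell, so it meets a gate plate at some point $\xi$. By (G1), its part after $\xi$ has length at least $d(q)-3\rho$. Replace this part by the path from (G1) to $q$, followed by $\beta_1$ or $\beta_2$. This increases the length by at most $7\rho$.

In both cases, we obtain two routes in $\mathbb B_4\setminus(\mathcal C\cup\mathcal O)$ of length at most $D+7\rho$. They share their part up to $q$ and then follow $\beta_1$ and $\beta_2$, so their angles differ. Starting from another point of the punctured cell adds at most $13\rho$. ∎

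Fix such a maze, with embeddings $\kappa_j$. Each cell $\mathcal Z_j$ is simply connected, so it carries an argument $\vartheta_j$. A route from $x\in\mathcal Z_j$ with angle $\theta$ has the *label* $(\theta-\vartheta_j(x))/2\pi\in\mathbb Z$. For $0<\eta<\frac1{10}$, define the *sheets*
$$\mathcal P_j^\pm=\kappa_j(\{|y|\le1,\ z=\pm2\eta\}).$$

**Proposition 2 (Initial policy).** *For every sufficiently small $\eta$, there are an admissible policy $\bar\mu$ and a set $\Gamma\subset\mathbb B_4\setminus\mathcal C$ containing all sheets, with the following properties.*

- *(a) $\bar\mu(x)=-K^*x$ near the origin and outside a compact subset of $\mathbb B_4$.*
- *(b) The shift $\bar U$ of $V^{\bar\mu}$ satisfies $\bar U\le D+25\rho$ on $\Gamma$ and $\bar U\ge D+50\rho$ on $\mathcal C$.*
- *(c) For every argument $\theta$ on $\Gamma$ and every $j$, the function $\theta-\vartheta_j$ takes different constant values on $\mathcal P_j^+$ and $\mathcal P_j^-$.*

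*Proof.* *Step 1: Disjoint curves.* By Proposition 1(c), there are routes from $\kappa_j(0,\frac12)$ and $\kappa_j(0,-\frac12)$ with different labels. Precede each by the piece of the axis $y=0$ that starts at $\kappa_j(0,0)$. The resulting routes lie in $\mathbb B_4$, have length at most $D+21\rho$, and avoid $\mathcal C\cup\mathcal O$ except at their starting points.

We modify them in three ways. The modifications preserve the labels, the containment and avoidance properties, and a short initial piece of each route. Together they add less than $\rho$ to each length.

1. After a small perturbation, the routes reach the origin only at their ends, along straight segments with distinct directions. For a small $\delta<\frac1{12}$, replace the part in $\mathbb B_{3\delta}$ by the orbit of $A_*x$ from the entry point. These orbits are pairwise disjoint.
2. Smooth the curves outside $\overline{\mathbb B}_{2\delta}$, so that they become smooth immersions.
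3. Since $n\ge3$, a $C^1$-small perturbation, fixed near the starting points and in $\overline{\mathbb B}_{2\delta}$, makes the curves embedded and pairwise disjoint apart from shared starting points. This is general position [18, Chs. 2–3].

For small $\eta$, the curves meet $\kappa_j(\{|y|\le1+3\eta,\ |z|\le3\eta\})$ only in the two initial pieces on the axis. Delete the parts of these pieces with $|z|<2\eta$. We obtain disjoint curves $\gamma_j^\pm$ from the centers of $\mathcal P_j^\pm$ to the origin. They have length at most $D+22\rho$, and $\gamma_j^+$ and $\gamma_j^-$ have different labels.

*Step 2: Turning the curves into orbits.* On each curve, take a smooth tangent field that points forward until the curve reaches $|x|=\frac32\delta$ and vanishes from there on. Extend these fields to one smooth vector field with compact support in $\mathbb B_4\setminus\overline{\mathbb B}_\delta$. Its flow for a sufficiently long time is a diffeomorphism $\Phi$ that maps each curve, preserving orientation, into its own part in $\mathbb B_{2\delta}$. That part is an orbit of $A_*x$. Hence every $\gamma_j^\pm$ is an orbit of $w_1=(\Phi^{-1})_*(A_*x)$.

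*Step 3: Attaching the sheets.* We work in the coordinates $\kappa_j$ near $\mathcal P_j^+$. The other sheets are treated in the same way. On the axis segment $2\eta\le z\le3\eta$, the field $w_1$ is a positive multiple of $\partial_z$. Nearby orbits are therefore graphs $y(z)$ with $|y'(z)|\le k_0|y(z)|$ for some constant $k_0$. Choose $\omega\in(0,\eta)$ with $e^{k_0\omega}\le1+\eta$.

Let $\chi$ and $\varphi$ be smooth functions with values in $[0,1]$ such that:

- $\chi$ has compact support in $(2\eta-\omega,2\eta+\omega)$, satisfies $\chi(2\eta)=1$, and is nonincreasing for $z\ge2\eta$;
- $\varphi=1$ on $[0,1+\eta]$ and $\varphi=0$ on $[1+2\eta,\infty)$.

Consider the field $\dot y=\chi(z)\varphi(|y|)\,y$, $\dot z=0$. The corresponding fields of all sheets have disjoint supports. Let $\Psi_T$ be the time-$T$ flow of their sum, and put $w_2=(\Psi_T)_*w_1$. The map $\Psi_T$ fixes the curves $\gamma_j^\pm$, so they are still orbits.

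The $w_2$-orbit from $(y_1,2\eta)$ with $|y_1|\le1$ is the image of the $w_1$-orbit from $(e^{-T}y_1,2\eta)$. For large $T$ and $2\eta\le z\le2\eta+\omega$, the latter satisfies $|y(z)|\le(1+\eta)e^{-T}$. Its image is therefore $z\mapsto(e^{T\chi(z)}y(z),z)$. Since $\chi$ is monotone on this interval, the Euclidean length of this curve in coordinates is at most
$$(1+\eta)+(1+\eta)k_0\omega+\omega\le(1+\eta)^2+\eta<2.$$
This part of the orbit thus stays in $\mathcal Z_j$ and has length at most $2\rho$.

As $T\to\infty$, the rest of the $w_1$-orbit converges to the rest of $\gamma_j^+$, uniformly in $y_1$. The convergence is in $C^1$ until both have entered $\mathbb B_\delta$, where the remaining length from a point $x$ is $s|x|^2$. The rest of $\gamma_j^+$ has positive distance from $\mathcal C$ and from the supports above. For large $T$, the rest of the orbit is therefore unchanged by $\Psi_T$, avoids $\mathcal C$, and has length at most $D+23\rho$.

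Fix such a $T$. Let $\Gamma$ be the union of the origin and all $w_2$-orbits from the sheets. It is compact and disjoint from $\mathcal C$, and the orbit from each of its points has length at most $D+25\rho$. If $\theta$ is an argument on $\Gamma$, then $\theta-\vartheta_j$ is constant on each connected sheet. Following $\gamma_j^\pm$ shows that this constant is $\theta(0)$ plus $2\pi$ times the label. This proves (c).

*Step 4: Choosing the speed.* The field $w_2$ is conjugate to $A_*x$. It equals $A_*x$ near the origin and outside a compact subset of $\mathbb B_4$. Let $\lambda:\mathbb R^n\to(0,1]$ be smooth and equal to $1$ outside a small neighborhood of $\mathcal C$ that is disjoint from $\Gamma$. Put
$$\bar w=\lambda\,\frac{\|A_*x\|_G}{\|w_2\|_G}\,w_2,\qquad \bar\mu(x)=-K^*x+R^{-1}B^\top G\big(\bar w(x)-A_*x\big),$$
with $\bar w(0)=0$. The closed loop of $\bar\mu$ is $\dot x=\bar w(x)$, which has the same orbits as $w_2$. Thus $\bar\mu$ is admissible and satisfies (a).

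By Lemma 3, on $\Gamma$ the function $\bar U=\int_0^\infty\ell\,dt$ equals the length of the orbit. This gives the first bound in (b). Finally, make $\lambda$ very small on a fixed smaller neighborhood of $\mathcal C$. Solutions from $\mathcal C$ then stay there for as long as we wish, while $\ell$ is bounded below by a positive constant. This gives the second bound. ∎

We now fix $\eta$. Let $\Lambda=(D+50\rho)/(D+40\rho)\in(1,2)$. Take a smooth function $f(y,z)$ with compact support in the domain of the $\kappa_j$ that equals $1$ near $\{|y|\le1,\ z=0\}$. For small $\eta$, the maps
$$\psi_j^\pm:\ \kappa_j(y,z)\mapsto\kappa_j\big(y,\ z\mp2\eta f(y,z)\big)$$
are compactly supported diffeomorphisms of $\mathcal Z_j$ with $\psi_j^\pm(\mathcal P_j^\pm)=\mathcal P_j$. They tend to the identity in $C^1$ as $\eta\to0$. We choose $\eta$ so small that they multiply lengths by at most $\Lambda$ and that Proposition 2 applies.

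The next lemma shows that the minimum of a shift on $\mathcal C$ cannot lie in a certain interval.

**Lemma 6 (Gap).** *Let $U$ be the shift of a certificate and $h=\min_{\mathcal C}U$. Suppose that $U\le D+30\rho$ on $\Gamma$ and $h>D+30\rho$. Then $h\ge D+40\rho$, and $U\ge L/2$ on $\{|x|=3\}$.*

*Proof.* By Lemma 4, there is an argument $\theta$ on $\Omega=\{U<h\}$, and $\Gamma\subset\Omega$. Let $x_0$ lie outside all cells and satisfy $U(x_0)\le h$. By Lemmas 1 and 3, the closed-loop solution from $x_0$ lies in $\Omega$ for $t>0$, converges to the origin, and has length at most $U(x_0)$.

Consider a maximal time interval that the solution spends in a cell $\mathcal Z_j$. On this interval, $\theta-\vartheta_j$ is continuous with values in $2\pi\mathbb Z$, and hence constant. By Proposition 2(c), this piece of the solution misses $\mathcal P_j^+$ or misses $\mathcal P_j^-$. Its image under the corresponding map $\psi_j^\pm$ misses $\mathcal P_j$.

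Replace each such piece by its image. Only finitely many pieces change, since the maps have compact support in the cells and the solution eventually stays in $\mathbb B_{1/4}$. The resulting curve starts at $x_0$, avoids $\mathcal O$, and has length at most $\Lambda U(x_0)$. Cutting it off near the origin and adding a short segment gives
$$\Lambda\,U(x_0)\ge\inf\{\text{lengths of routes from }x_0\text{ that avoid }\mathcal O\}. \tag{4}$$

If $x_0$ minimizes $U$ on $\mathcal C$, then (4) and Proposition 1(b) give $h\ge D+40\rho$. If $|x_0|=3$, then either $U(x_0)>h>L$, or (4) and Proposition 1(a) give $U(x_0)\ge L/2$. ∎

**Theorem 1.** *Let $\operatorname{rank}B=n\ge3$, and let $\mathcal E=\{x:x^\top S_1x\le\alpha\}$ with any $\alpha>0$. There is an $\varepsilon>0$ such that, for every $M>0$, there is an admissible policy $\bar\mu$ with the following properties.*

*It equals $-K^*x$ near the origin and outside $\mathcal E$. Moreover, let $V_0,V_1,\dots$ be certificates and $V_{-1}=V^{\bar\mu}$. If*
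$$V_{i-1}-\varepsilon\le V_i\le V^{\bar\mu}+\varepsilon\quad\text{on }\mathcal E\text{ for all }i\ge0, \tag{5}$$
*then*
$$V_i(x)\ge V^*(x)+M\quad\text{for all }x\notin\mathcal E\text{ and all }i\ge0.$$

*Proof.* In the normalization (3), take $\varepsilon=5\rho$, which does not depend on $M$. Carry out the construction with $L=\max\{12,\ 2M+18s\}$. Let $U_i$ be the shift of $V_i$ and $h_i=\min_{\mathcal C}U_i$.

By (5) and Proposition 2(b), $U_i\le D+30\rho$ on $\Gamma$ for all $i$, and $h_{-1}\ge D+40\rho$. If $h_{i-1}\ge D+40\rho$, then (5) gives $h_i\ge D+35\rho$, and Lemma 6 improves this to $h_i\ge D+40\rho$. By induction, Lemma 6 applies to every $U_i$.

Consequently, $V_i-V^*=U_i-9s\ge M$ on $\{|x|=3\}$. Every closed-loop solution from outside $\mathcal E$ meets this sphere, and $V_i-V^*$ is nonincreasing along it by Lemma 1. ∎

**Remark 1.** Theorem 1 makes no assumption on how the policies are parametrized or updated. It also covers flows. If admissible policies $\mu_t$ with $\mu_0=\bar\mu$ have values that depend continuously on $t$, uniformly on $\mathcal E$, then sufficiently fine sampling gives the left inequality in (5). Such a flow either stays trapped or exceeds $V^{\bar\mu}+\varepsilon$ somewhere in $\mathcal E$.

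A PI step may lower the value by much more than $\varepsilon$. Lemma 2 shows that it still cannot jump over the gap.

**Theorem 2.** *Let $\operatorname{rank}B=n\ge3$, and let $\mathcal E$, $M$ and $\bar\mu$ be as in Theorem 1. There is a $\delta>0$ with the following property. If $\mu_0$ is admissible, $\|\mu_0-\bar\mu\|_{C^1(\mathcal E)}<\delta$, and each $\mu_{i+1}$ improves $\mu_i$, then all $\mu_i$ are admissible and*
$$V^{\mu_i}(x)\ge V^*(x)+M\quad\text{for all }x\notin\mathcal E\text{ and all }i\ge0.$$
*In particular, this holds for Algorithm 1. Some of these initial policies $\mu_0$ are polynomial.*

*Proof.* Let $\mu_0$ be smooth, with $\mu_0(0)=0$, and $C^1$-close to $\bar\mu$ on $\mathcal E$. Its closed loop points inward on $\partial\mathcal E$. On a fixed small ball, $|x|$ decays at a uniform exponential rate, so the value there is bounded by a uniform multiple of $|x|^2$. Together with continuous dependence on finite time intervals, this shows that all solutions in $\mathcal E$ converge to the origin and that $|V^{\mu_0}-V^{\bar\mu}|\le\varepsilon$ on $\mathcal E$, provided $\delta$ is small.

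If $\mu_0$ is admissible, then by Lemma 2 so are all $\mu_i$, and their values decrease. Between $V^{\mu_i}$ and $V^{\mu_{i+1}}$, insert finitely many convex combinations so that consecutive functions differ by at most $\varepsilon$ on $\mathcal E$. By Lemma 2, the result is a sequence of certificates. It satisfies (5), so Theorem 1 gives the bound.

For the last claim, choose a polynomial map $p$ with $p(0)=0$ that is $C^1$-close to $\bar\mu$ on $\overline{\mathbb B}_6$. We require $\|p-\bar\mu\|_{C^1(\mathcal E)}<\delta/2$ and $x^\top(Ax+Bp(x))<0$ for $4\le|x|\le6$. Put
$$\mu_0(x)=p(x)-\big(|x|^2/25\big)^k\,R^{-1}B^\top Gx.$$
As $k\to\infty$, the added term tends to zero in $C^1(\mathcal E)$. It contributes $-(|x|^2/25)^k|x|^2$ to $x^\top\dot x$, and for large $k$ this dominates $x^\top(Ax+Bp(x))$ on $|x|\ge6$. Thus $x^\top\dot x<0$ for all $|x|\ge4$, and every solution enters $\mathcal E$. By the first paragraph, $\mu_0$ is admissible. ∎

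**Remark 2.** In Theorem 2, the differences $V^{\mu_i}-V^{\mu_{i+1}}$ tend to zero at every state. A stopping test on finitely many states therefore reports convergence. The Bellman error does reveal the failure. Integrating (2) with $u=-K^*x$ along an optimal trajectory gives
$$\int_0^\infty e_{\mu_i}\big(e^{A_*t}x\big)\,dt\ \ge\ V^{\mu_i}(x)-V^*(x)\ \ge\ M\qquad(x\notin\mathcal E).$$

**Remark 3.** Stability alone is not the obstruction. For an admissible $\mu$, the dilated policies $\mu(\lambda x)/\lambda$ are admissible, with values $V^\mu(\lambda x)/\lambda^2$. As $\lambda\to0$, they converge to the stabilizing linear policy $D\mu(0)x$, and the values converge as well. The stabilizing gains form a path-connected set [3]. Hence $\bar\mu$ can be joined to $-K^*x$ through admissible policies. By Remark 1, the cost must rise somewhere on the way.

## IV. Underactuated Plants and an Example

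In this section, we drop Assumption 1. For PI to fail, it suffices that the optimal closed loop has a fully actuated quotient of dimension at least three.

**Corollary 1.** *Suppose that $\Pi A_*=\bar A\Pi$ and $\operatorname{rank}(\Pi B)=k\ge3$ for some $\Pi\in\mathbb R^{k\times n}$ and $\bar A\in\mathbb R^{k\times k}$. For all $M,\delta>0$, there is an admissible polynomial policy from which Algorithm 1 satisfies*
$$V^{\mu_i}(x)\ge V^*(x)+M\quad\text{for all }i\text{ whenever }|\Pi x|\ge\delta.$$
*If $m,n\ge4$, the hypothesis holds on an open dense subset of the stabilizable problems with $Q\succ0$ and $R\succ0$.*

*Proof.* The map $\Pi$ is onto, so $\bar A$ is Hurwitz. The reduced problem with data $(\bar A,\Pi B,0,R)$ is therefore detectable, satisfies Assumption 1, and has optimal value zero.

Let $\nu$ be admissible for the reduced problem, with value $\bar V^\nu$, and put $\mu(x)=-K^*x+\nu(\Pi x)$. Then $\Pi x$ follows the reduced closed loop, and $\dot x=A_*x+B\nu(\Pi x)$, so $x(t)\to0$. The linearization acts as $A_*$ on $\ker\Pi$ and as the reduced linearization on the quotient. Thus $\mu$ is admissible.

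By (1), $V^\mu=V^*+\bar V^\nu\circ\Pi$, and hence $\mu^+(x)=-K^*x+\nu^+(\Pi x)$. PI for the full problem is therefore the lift of PI for the reduced problem. Apply Theorem 2 to the latter, with an ellipsoid inside the ball of radius $\delta$.

For the last claim, the map $(A,B,Q,R)\mapsto(A_*,B,P^*,R)$ is a homeomorphism onto an open set. Its inverse is given by
$$A=A_*+BR^{-1}B^\top P^*,\qquad Q=-A_*^\top P^*-P^*A_*-P^*BR^{-1}B^\top P^*.$$
After an arbitrarily small perturbation, $A_*$ has simple eigenvalues. It then has a real left-invariant subspace of dimension four, which we take as the row space of $\Pi$. A small perturbation of $B$ gives $\operatorname{rank}(\Pi B)=4$. Both properties persist under further small perturbations. ∎

As an example, take $\dot x=u$ in $\mathbb R^3$ with $Q=R=I_3$. Then $V^*(x)=|x|^2$, the optimal policy is $-x$, and $\mathcal E$ is a ball. Algorithm 1 reads
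$$\mu_i^\top\nabla V_i=-|x|^2-|\mu_i|^2,\qquad \mu_{i+1}=-\tfrac12\nabla V_i.$$
It converges from every stabilizing linear policy. By Theorem 2, there is also a globally stabilizing polynomial $\mu_0$ from which all iterates are smooth and globally stabilizing, and yet
$$V_i(x)\ge|x|^2+10^6\quad\text{for all }|x|>10^{-6}\text{ and all }i.$$
The same holds for all admissible policies that are sufficiently $C^1$-close to $\mu_0$ on that ball.

## V. Conclusion

We showed that every detectable, fully actuated LQR problem with at least three states has stabilizing policies that cannot be improved to the optimum by smooth policy improvement steps. These policies include an open set and polynomial examples, and the permanent loss can be arbitrarily large. Exact PI also fails from polynomial policies for generic problems with at least four states and four inputs.

The trapping policies are complicated, and we do not claim that they are typical. Our proof does not cover two-state or single-input problems. It also leaves room for methods that allow the cost to rise at some states. In the fully actuated case, Theorem 1 shows that any globally convergent flow of admissible policies with continuously varying values must use this freedom. This includes any such extension of the Bellman error flow of [1] to nonlinear policies.

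## References

[1] A. Gießler, A. J. Malan, and S. Hohmann, "Bridging continuous-time LQR and reinforcement learning via gradient flow of the Bellman error," *IEEE Conf. on Decision and Control*, 2025, arXiv:2506.09685.

[2] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Automatic Control*, 1968.

[3] J. Bu, A. Mesbahi, and M. Mesbahi, "Policy gradient-based algorithms for continuous-time linear quadratic control," arXiv:2006.09178, 2020.

[4] R. J. Leake and R.-W. Liu, "Construction of suboptimal control sequences," *SIAM J. Control*, 1967.

[5] G. N. Saridis and C.-S. G. Lee, "An approximation theory of optimal control for trainable manipulators," *IEEE Trans. Systems, Man, and Cybernetics*, 1979.

[6] D. Vrabie, K. G. Vamvoudakis, and F. L. Lewis, *Optimal Adaptive Control and Differential Games by Reinforcement Learning Principles*. IET, 2012.

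[7] Y. Meng, R. Zhou, A. Mukherjee, M. Fitzsimmons, C. Song, and J. Liu, "Physics-informed neural network policy iteration: Algorithms, convergence, and verification," arXiv:2402.10119, 2024.

[8] J. Lee and R. S. Sutton, "Policy iterations for reinforcement learning problems in continuous time and space: Fundamental theory and methods," *Automatica*, 2021.

[9] S. Kundu and K. Kunisch, "Policy iteration for Hamilton-Jacobi-Bellman equations with control constraints," arXiv:2004.03558, 2020.

[10] T. Ehring, B. Azmi, and B. Haasdonk, "On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems," arXiv:2507.09994, 2025.

[11] W. Tang, H. V. Tran, and Y. P. Zhang, "Policy iteration for the deterministic control problems: A viscosity approach," arXiv:2301.00419, 2023.

[12] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang, "Newton's method and policy iterations for viscous Hamilton–Jacobi equations," arXiv:2611.15678, 2026.

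[13] D. P. Bertsekas, "Value and policy iteration in optimal control and adaptive dynamic programming," arXiv:1507.01026, 2015.

[14] C. X. Chen and A. Agazzi, "A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls," arXiv:2112.07612, 2021.

[15] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, 1967.

[16] L. P. Jorge and F. Xavier, "A complete minimal surface in $\mathbb R^3$ between two parallel planes," *Annals of Mathematics*, 1980.

[17] A. Alarcón, J. Globevnik, and F. J. López, "A construction of complete complex hypersurfaces in the ball with control on the topology," *J. Reine Angew. Math.*, 2019.

[18] M. W. Hirsch, *Differential Topology*. Springer, 1976.
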